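\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{L\'evy-driven moving averages sampled at random times: polynomial minimax rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We find the minimax exponents for estimating the volatility, the drift and the jump intensity of a L\'evy-driven moving average observed at Poisson or renewal times with a fixed mean spacing. The rates are polynomial, although no polynomial rate is attainable on a grid. The results cover CARMA kernels of all orders and truncated power kernels. The lower bounds concern the joint law of the dependent sample.
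\end{abstract}
\end{frontmatter}

\section{Introduction}
A kernel $\K$ and a two-sided L\'evy process $L$ with triplet $(\gamma,\sigma,\nu)$ define the stationary moving average
\begin{equation}\label{Z}
Z_t=\int_\R \K(t-t')\,dL_{t'},
\end{equation}
see Rajput and Rosi\'nski \cite{RR}. Ornstein--Uhlenbeck and CARMA processes are the best known examples.

Inference on $L$ from low-frequency observations of $Z$ was studied by Belomestny, Panov and Woerner \cite{BPW} and by Gl\"uck, Roth and Spodarev \cite{GRS}. Belomestny, Orlova and Panov \cite{BOP} noticed that for
\[
\K_\alpha(t)=(1-\alpha|t|)_+^{1/\alpha},\quad 0<\alpha<1,\qquad \K_0(t)=e^{-|t|},
\]
a first-order differential operator recovers the characteristic exponent of $L$ from that of $Z_0$. For $n$ equidistant observations and a L\'evy density with $s$ derivatives, they estimate $\sigma^2$, $\gamma$ and the jump intensity $\lambda$ at the rates $(\log n)^{-(s+3)/2}$, $(\log n)^{-(s+2)/2}$ and $(\log n)^{-(s+1)/2}$.

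We show that these logarithms come from the regularity of the grid and not from the low sampling rate. If the grid is replaced by a Poisson process with the same mean spacing, the three minimax rates become
\[
n^{-(s+3)/D},\qquad n^{-(s+2)/D},\qquad n^{-(s+1)/D},
\]
up to factors $n^{o(1)}$, where
\begin{equation}\label{Dalpha}
D=2s+\begin{cases}
7,&0\le\alpha\le 2/3,\\
1+3\alpha/(1-\alpha),&2/3\le\alpha\le\alpha^*,\\
10-\alpha/(2\alpha-1),&\alpha^*\le\alpha<1,
\end{cases}
\qquad \alpha^*=\frac{29+\sqrt{13}}{46}.
\end{equation}
We also find the exponents for CARMA kernels of every order and for a range of renewal designs. Their irregular form reflects an effect which is absent for L\'evy processes: a large jump seen through a small value of the kernel can imitate a small jump.

For a L\'evy process itself, it is known that a random clock can lead to polynomial rates, see Belomestny \cite{B} and Belomestny and Trabs \cite{BT}. Deterministic irregular designs are treated by Kappus \cite{Kap}. In these models the sampling changes the law of each increment. In \eqref{Z} the law of a single observation does not depend on the design, so the marginal methods of \cite{BOP,BPW,GRS} gain nothing from random times. Renewal sampling of moving averages has been studied for sample moments, kernel parameters and long memory \cite{BC,BFS,OP}. We know of no earlier minimax results for the triplet under such sampling. The lower bounds need a new argument, because a comparison of marginal laws, as in \cite{BOP}, does not control a dependent sample.

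Section~\ref{setup} describes the model, and Section~\ref{idea} explains where the information lies. The estimators are built in Section~\ref{proc}. Section~\ref{bounds} states the matching bounds, and Section~\ref{ex} evaluates them in examples. The proofs are in Section~\ref{proofs} and in the Appendix.

\section{Set-up}\label{setup}
The driving process has the characteristic exponent
\[
\psi(u)=\ii\gamma u-\tfrac12\sigma^2u^2+\int(e^{\ii ux}-1)\nu(x)\,dx,\qquad \lambda=\int\nu(x)\,dx.
\]
For a fixed integer $s\ge1$ and a fixed $R>0$, its triplet belongs to
\[
\T_s=\bigl\{|\gamma|\le R,\ \ 0\le\sigma\le R,\ \ 0\le\nu(x)\le Re^{-|x|/R},\ \ \|\nu^{(s)}\|_\infty\le R\bigr\}.
\]
The smoothness condition is that of \cite{BOP}. We add a bound on $\gamma$ and replace the second moment condition by an exponential envelope.

We observe $(t_j,Z_{t_j})$, $j=1,\dots,n$, where $t_j=\xi_1+\dots+\xi_j$. The gaps $\xi_i>0$ are i.i.d., independent of $L$, and their law does not depend on $n$. They have a finite mean and a bounded density, which near zero lies between two positive multiples of $x^{\rho-1}$ for some $\rho\ge1$. Gamma gaps with shape $\rho$ are an example, and Poisson sampling has $\rho=1$.

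The kernel is known and integrable, and its Fourier transform has no real zeros. For some integer $\beta\ge0$ it satisfies, in the sense of distributions,
\begin{equation}\label{order}
(1+d/dt)^{\beta+1}\K=c_\K(\delta_0+r),\qquad c_\K\ne0,
\end{equation}
with an integrable function $r$. We call $\K$ \emph{regular of order $\beta$} if $|r(t)|\le Ce^{-c|t|}$ for some $C,c>0$. A CARMA kernel whose two polynomials have no zeros on the imaginary axis is regular, and $\beta+1$ is the difference of their degrees.

The kernel $\K_0$ is regular of order $1$. For $\alpha>0$, \eqref{order} holds with $\beta=1$, $c_\K=-2$ and
\begin{equation}\label{ralpha}
-2r(t)=(1-\alpha)(1-\alpha|t|)^{1/\alpha-2}1_{\{|t|<1/\alpha\}}+2\K_\alpha'(t)+\K_\alpha(t).
\end{equation}
The Fourier transform of $\K_\alpha$ equals $2u^{-2}\int_{(0,1/\alpha)}(1-\cos ut)\K_\alpha''(t)\,dt>0$. Hence $\K_\alpha$ is regular for $\alpha\le1/2$.

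Throughout, $\K$ is either regular or equal to $\K_\alpha$ with $\alpha\in(1/2,1)$. The case $\K=\K_\alpha$, $\alpha>2/3$, is called \emph{rough}. Put
\[
a=\begin{cases}1/\alpha-1&\text{in the rough case},\\ 1/2&\text{otherwise},\end{cases}
\qquad p=\frac1{1-a}\in(1,2],
\]
\[
2\kappa_1=\frac{1+\rho(\beta+1)}{a}-\frac1{\beta\vee1},\qquad 2\kappa_2=4\rho+4-p.
\]
Let $\kappa=\min(\kappa_1,\kappa_2)$ in the rough case and $\kappa=\kappa_1$ otherwise, so that $\kappa\ge3/2$. The rates are governed by $D=2s+2+2\kappa$. Explicitly,
\begin{equation}\label{D}
D=\begin{cases}
2s+\min\Bigl\{1+\dfrac{(2\rho+1)\alpha}{1-\alpha},\ 4\rho+6-\dfrac{\alpha}{2\alpha-1}\Bigr\}&\text{in the rough case},\\[2ex]
2s+4+2\rho(\beta+1)-\dfrac1{\beta\vee1}&\text{otherwise}.
\end{cases}
\end{equation}

\section{Main idea}\label{idea}
After dividing the kernel and the data by $c_\K$, \eqref{order} reads $\K=G+G*r$ with $G(t)=t^\beta e^{-t}1_{\{t>0\}}/\beta!$. For $\beta+2$ consecutive sampling times, put
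\[
I_j=[t_j,t_{j+\beta+1}],\qquad w_j=t_{j+\beta+1}-t_j,
\]
and let $N_j(t)=w_j\,[t_j,\dots,t_{j+\beta+1}](\cdot-t)_+^\beta$ be the B-spline with these knots. The brackets denote a divided difference. The function $B_j(t)=e^{t-t_j}N_j(t)$ is supported on $I_j$ and is a linear combination of the $G(t_i-t)$, $j\le i\le j+\beta+1$. The same combination of the observations is
\begin{equation}\label{Y}
Y_j=\int g_j\,dL,\qquad g_j=B_j+r_j,\qquad r_j(t)=\int B_j(t')r(t'-t)\,dt'.
\end{equation}
On regular grids, localisation by exponential B-splines is used by Unser et al.\ \cite{U}.

Suppose that $I_j$ is short and that its first gap is much longer than the others. Then $g_j$ is close to
\[
P_j(t)=\bigl((t-t_j)/\xi_{j+1}\bigr)^\beta\,1_{[t_j,t_{j+1}]}(t).
\]
For $\beta\ge1$ this is a rescaled flank of $\K_\alpha$ with $\alpha=1/\beta$. Thus random sampling makes the inversion formula of \cite{BOP} locally available for all our kernels. We use it in the form
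\begin{equation}\label{inv}
\frac1{\xi_{j+1}}\int F(xP_j(t))\,dt=f(x),\qquad F(x)=f(x)+\beta xf'(x),
\end{equation}
which holds for smooth $f$ with $f(0)=0$ because $F(xv^\beta)=\frac{d}{dv}[vf(xv^\beta)]$.

The following heuristic count explains $\kappa$. There are about $n\eps^{\rho(\beta+1)}$ intervals $I_j$ of length $\eps$. The Gaussian part of $Y_j$ has order $\sqrt\eps$, so jumps of size $H$ are visible if $\eps\le H^2$. Let $b$ be the probability that $|Y_j|$ has order $H$. Then the mass of $\nu$ at scale $H$ can be estimated with variance $b/(n\eps^{2+\rho(\beta+1)})$.

Jumps of size $H$ contribute $\eps H$ to $b$. But a jump of size one gives the same reading if it occurs where $|g_j|\approx H$. We say that it \emph{masks} the small jumps. For $\beta\ge1$, such times near the ends of $I_j$ have measure $\eps H^{1/\beta}$. In the rough case there are others near $t_j\pm1/\alpha$, of measure $(\eps/H)^p$, unless $\eps^a<H$. One may avoid the latter by taking $\eps=H^{1/a}$, or accept them and take $\eps=H^2$. The resulting variances are $H^{-2\kappa_1}/n$ and $H^{-2\kappa_2}/n$.

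\section{Estimation procedure}\label{proc}
Fix a small $\eta>0$, and put $M=\lceil3/\eta\rceil$ and $i_0=\lceil2/(\eta a)\rceil$.

\medskip
\textbf{Step 1: selection of clusters.} The scale $H$ runs over the powers of two in $[n^{-1/(2\kappa+2)},\log^2n]$. Put
\[
\eps=\eps_H=\begin{cases}n^{-2\eta}H^{1/a}&\text{if }\kappa=\kappa_1\quad\text{(regime I)},\\ n^{-2\eta}H^2&\text{otherwise}\quad\text{(regime II)}.\end{cases}
\]
Let $\J$ be the set of multiples of $\lceil\log^3n\rceil$ in $[1,n-\beta-1]$, and let
\[
\J_H=\{j\in\J:\ \eps\le\xi_{j+1}\le2\eps,\ \ \xi_{j+i}\le n^{-\eta}\eps\text{ for }2\le i\le\beta+1\}.
\]
Denote its cardinality by $n_H$. If some $n_H$ vanishes, all estimators are set to zero.

\medskip
\textbf{Step 2: estimation at one scale.} Let $F(y)=\int\hat F(u)e^{\ii uy}du$ be smooth and supported in $\{H/2\le|y|\le2H\}$. We estimate $\int(T_HF)\nu$, where
\[
T_HF(x)=\frac1{n_H}\sum_{j\in\J_H}\frac1{\xi_{j+1}}\int F(xg_j(t))\,dt.
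\]
Under a triplet $\tau$, and given the design, $Y_j$ has the characteristic exponent $\Psi^\tau_j(u)=\int\psi(ug_j(t))\,dt$. Let $Q(z,z')$ be the Taylor polynomial of degree $M-1$ of $(z-z')/(e^z-e^{z'})$ at the origin. For $\tau,\tau'\in\T_s$ define
\[
S(\tau,\tau')=\frac1{n_H}\sum_{j\in\J_H}\frac1{\xi_{j+1}}\int\hat F(u)\,Q\bigl(\Psi_j^\tau(u),\Psi_j^{\tau'}(u)\bigr)e^{\ii uY_j}\,du.
\]
Following the minimum distance principle of Yatracos \cite{Y}, let $\hat\tau\in\T_s$ minimise
\[
\Gamma(\tau_0)=\sup_{\tau,\tau'\in\T_s}\bigl|S(\tau,\tau')-\E_{\tau_0}S(\tau,\tau')\bigr|,
\]
where the expectation is conditional on the design. A measurable minimiser exists, since $\T_s$ is compact in $\R^2\times L^1$ and $\Gamma$ is continuous. Let $\hat T_H[F]$ be the integral of $T_HF$ against the L\'evy density of $\hat\tau$.

\medskip
\textbf{Step 3: estimation of $\int f\nu$.} Take a smooth $\Upsilon$ supported in $\{1/2\le|x|\le2\}$ with $\sum_{l\in\mathbb Z}\Upsilon(2^lx)=1$ for $x\neq0$. Starting from $f^{[0]}=f$, put
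\[
f_H^{[i]}=f^{[i]}\,\Upsilon(\cdot/H),\quad F_H^{[i]}=f_H^{[i]}+\beta x\bigl(f_H^{[i]}\bigr)',\quad f^{[i+1]}=\sum_H\bigl(f_H^{[i]}-T_HF_H^{[i]}\bigr).
\]
Each iteration corrects the error made by using \eqref{inv} with $g_j$ in place of $P_j$. The estimator is
\[
\hat\nu[f]=\sum_{i<i_0}\sum_H\hat T_H\bigl[F_H^{[i]}\bigr].
\]

\textbf{Step 4: estimation of $\lambda$, $\gamma$ and $\sigma^2$.} Take $\chi\in C_c^\infty(\R)$ equal to $1$ near zero, with $\int x^l\chi(x)\,dx=0$ for $0\le l\le s+1$. With $h=n^{-1/D}$, let
\[
f_k(x)=x^k\bigl(1-\chi(x/h)\bigr)\chi(x/\log^2n),\qquad k=0,1,2.
\]
Let $\bar Z$ and $\bar V$ be the sample mean and variance of $(Z_{t_j})_{j\in\J}$. We define
\[
\hat\lambda=\hat\nu[f_0],\qquad \hat\gamma=\frac{\bar Z}{\int\K}-\hat\nu[f_1],\qquad \hat\sigma^2=\frac{\bar V}{\int\K^2}-\hat\nu[f_2],
\]
and project each estimator onto the range of its parameter over $\T_s$.

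\section{Error bounds}\label{bounds}
Write $(\vartheta_0,\vartheta_1,\vartheta_2)=(\lambda,\gamma,\sigma^2)$ and, with $D$ from \eqref{D},
\[
e_k=\min\Bigl\{\frac12,\ \frac{s+1+k}{D}\Bigr\},\qquad k=0,1,2.
\]

\begin{theorem}\label{thm1}
Under the assumptions of Section~\ref{setup}, for every $\delta>0$ there is $\eta>0$ such that the estimators of Section~\ref{proc} satisfy
\[
\sup_{\T_s}\E|\hat\vartheta_k-\vartheta_k|=O(n^{-e_k+\delta}),\qquad k=0,1,2.
\]
\end{theorem}

None of the three exponents can be improved.

\begin{theorem}\label{thm2}
Under the same assumptions, for every $\delta>0$ and $k=0,1,2$,
\begin{equation}\label{lower}
\liminf_{n\to\infty}\ \inf_{\breve\vartheta}\ \sup_{\T_s}\ \P\bigl\{|\breve\vartheta-\vartheta_k|\ge n^{-e_k-\delta}\bigr\}\ge\frac12,
\end{equation}
where the infimum is over all estimators based on $(t_j,Z_{t_j})_{j\le n}$.
\end{theorem}

Clusters of $\beta+2$ sampling times are necessary for a polynomial rate.

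\begin{theorem}\label{thm3}
Let the design be deterministic, with $t_n-t_1\le Cn$ and $t_{j+\beta+1}-t_j\ge c>0$ for all $j$. Then \eqref{lower} holds with $e_k$ replaced by $0$.
\end{theorem}

This applies to every equidistant grid. For $\beta\ge1$ it also applies to jittered grids, with one point in each interval $[j\Delta,(j+1)\Delta)$.

The theorems leave the factors $n^{o(1)}$ undetermined, and they do not cover kernels of non-integer order. The estimators use $s$, $R$ and $\rho$, and we make no claim about their computational cost.

\section{Examples}\label{ex}
Table~\ref{tab} lists some exponents for Poisson sampling. For the Ornstein--Uhlenbeck process, the volatility is estimable at a nearly parametric rate for every $s$. The half-integer in the CAR(3) row is the cost of masking at the ends of a quadratic B-spline.

For the family $\K_\alpha$, the rates obtained in \cite{BOP} on a grid do not depend on $\alpha$. Under Poisson sampling, \eqref{Dalpha} has two transitions. At $\alpha=2/3$ the edges of the kernel begin to mask small jumps. At $\alpha^*\approx0.709$ it becomes cheaper to accept this masking than to avoid it.

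\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Kernel&$D$&$e_0$&$e_1$&$e_2$\\ \hline
Ornstein--Uhlenbeck&$2s+5$&$1/3$&$4/9$&$1/2$\\
CAR(2), or $\K_\alpha$ with $\alpha\le2/3$&$2s+7$&$3/11$&$4/11$&$5/11$\\
$\K_{0.8}$&$2s+26/3$&$9/38$&$6/19$&$15/38$\\
$\K_{0.9}$&$2s+71/8$&$24/103$&$32/103$&$40/103$\\
CAR(3)&$2s+19/2$&$2/9$&$8/27$&$10/27$\\ \hline
\end{tabular}
\caption{\label{tab}Poisson sampling. The last three columns are for $s=2$.}
\end{table}

\section{Proofs}\label{proofs}
Below, $\eta$ is small and $n$ is large. The constants $C,c$ may depend on $\eta$, but not on $n$, the design, the triplet or the scale. We write $x\preceq y$ if $x\le Cn^{C_*\eta}y$, where $C_*$ depends only on $\K$ and $\rho$. This notation absorbs powers of $\log n$. A quantity is \emph{negligible} if it is $O(n^{-l})$ for every $l$. The Lebesgue measure of a set $A$ is $|A|$. Lemmas~\ref{spline}--\ref{riesz} are in the Appendix.

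\subsection{Proof of Theorem~\ref{thm1}}
For smooth functions vanishing near zero we use the norms
\[
\|f\|_{(m)}=\max_{0\le l\le m}\ \sup_{x\ne0}|x|^{l-\kappa}|f^{(l)}(x)|.
\]
Put $m_0=2M+3$. The main point is the bound
\begin{equation}\label{func}
\sup_{\T_s}\E\Bigl|\hat\nu[f]-\int f\nu\Bigr|\preceq n^{-1/2}\|f\|_{(m_0+2i_0)},
\end{equation}
which we prove conditionally on a typical design.

\medskip
\textbf{1.} For every scale we have
\begin{equation}\label{epsH}
\eps\le n^{-\eta}\min(1,H^2).
\end{equation}
The events $\{j\in\J_H\}$, $j\in\J$, are independent and have probability at least $c\,n^{-\eta\rho\beta}\eps^{\rho(\beta+1)}$. Since $2\kappa_1+2>\rho(\beta+1)/a$ and $2\kappa_2+2>4\rho$, the mean of $n_H$ exceeds a fixed positive power of $n$ for all $H$. By Chernoff's bounds, outside an event of negligible probability,
\[
n\eps^{\rho(\beta+1)}\preceq n_H\quad\text{for all }H,
\]
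and the points $t_j$, $j\in\J$, are at least $3\log^2n$ apart. The final estimators are bounded, so we may ignore the exceptional event and condition on the design.

Let $\tilde Y_j$ be the integral \eqref{Y} restricted to $|t-t_j|\le\log^2n$. The $\tilde Y_j$, $j\in\J_H$, are independent, and $\E(Y_j-\tilde Y_j)^2$ is negligible by Lemma~\ref{filter}.

\medskip
\textbf{2.} We claim that for $j\in\J_H$,
\begin{equation}\label{b}
\P\{H/2\le|Y_j|\le2H\}\preceq b:=\begin{cases}\eps H^{1/(\beta\vee1)}&\text{in regime I},\\ H^p&\text{in regime II}.\end{cases}
\end{equation}
Let $W=\{|g_j|>H/\log^6n\}$. The drift part of $\tilde Y_j$ is $O(\eps)$, and its Gaussian part has variance $O(\eps)$. Up to a negligible probability, $L$ has at most $\log^3n$ jumps within distance $\log^2n$ of $t_j$, each of size at most $\log^2n$. By \eqref{epsH}, apart from a negligible probability, the event in \eqref{b} therefore requires a jump at a time in $W$.

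In regime II, Lemma~\ref{filter} gives $|W|\le C\eps+C(\eps\log^6n/H)^p\preceq H^p$, which proves the claim.

In regime I we have $\|r_j\|_\infty\le Cn^{-2\eta a}H$, so $|g_j|\asymp N_j$ on $W$. By the Mecke formula \cite[Theorem 4.1]{LP}, the probability that $|Y_j|\le 2H$ and that some jump occurs in $W$ is at most
\[
\int_W\!\int\P\{|Y_j+xg_j(t)|\le2H\}\,\nu(x)\,dx\,dt\le4RH\int_W\frac{dt}{|g_j(t)|}.
\]
For $\beta=0$ the last integral is $O(\eps)$. For $\beta\ge1$, splitting $W$ by the dyadic size of $N_j$ and using Lemma~\ref{spline}(ii) shows that it is $\preceq\eps H^{1/\beta-1}$. This proves \eqref{b}. In both regimes the definition of $\kappa$ gives
\begin{equation}\label{balance}
\eps^{-1}H^\kappa\sqrt{b/n_H}\preceq n^{-1/2}.
\end{equation}

\textbf{3.} Let $F$ be as in Step 2 of the procedure, with $\|F\|_{(m_0)}\le1$. Then
\[
|\hat F(u)|\le CH^{\kappa+1}(1+H|u|)^{-m_0},\qquad
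|\Psi_j^\tau(u)|\le C\eps(|u|+u^2)\le Cn^{-\eta}(1+H|u|)^2.
\]
Since $F$ vanishes near zero, $\int\hat F\,\Psi_j^\tau\,du=\iint F(xg_j(t))\nu(x)\,dx\,dt$. For $z,z'$ in the closed left half-plane,
\[
|Q(z,z')(e^z-e^{z'})-(z-z')|\le C(|z|+|z'|)^M.
\]
Hence, if $\nu,\nu'$ are the densities of $\tau,\tau'$,
\[
\Bigl|\E_\tau S(\tau,\tau')-\E_{\tau'}S(\tau,\tau')-\int(T_HF)(\nu-\nu')\Bigr|\le C\eps^{-1}H^\kappa n^{-\eta M}\le C/n,
\]
where we used $\eps\ge1/n$. Apply this to the pair formed by $\hat\tau$ and the true triplet $\tau_0$. Since $\Gamma(\hat\tau)\le\Gamma(\tau_0)$, we obtain
\begin{equation}\label{md}
\Bigl|\hat T_H[F]-\int(T_HF)\nu\Bigr|\le2\Gamma(\tau_0)+C/n.
\end{equation}

\textbf{4.} To bound $\Gamma(\tau_0)$, we separate the dependence on the triplets:
\[
\Psi_j^\tau(u)=\ii u\gamma\int g_j+\ii u\int x\nu(x)dx\int_{\R\setminus I_j}g_j-\frac{\sigma^2u^2}2\int g_j^2+\int k_j(u,x)\nu(x)\,dx,
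\]
\[
k_j(u,x)=\int\bigl(e^{\ii uxg_j(t)}-1-\ii uxg_j(t)1_{\{t\notin I_j\}}\bigr)dt.
\]
Lemma~\ref{filter} and the inequality $|e^{\ii z}-1-\ii z|\le2|z|^p$ give
\[
|k_j(u,x)|\le C\omega\,(1+H|u|)^2(1+x^2),\qquad \omega=\bigl(\eps+(\eps/H)^p\bigr)\log n\le1.
\]
In regime I we have $(\eps/H)^p\le\eps$, and in regime II we have $\omega\preceq H^p$. In either case $\omega^2\preceq b$.

Expanding the polynomial $Q$, we write $S(\tau,\tau')$ as a sum of boundedly many terms
\[
c(\tau,\tau')\int_{\R^l}\frac1{n_H}\sum_{j\in\J_H}\frac{\Phi_j(Y_j;x)}{\xi_{j+1}}\ \prod_{i=1}^l\nu_i(x_i)\,dx,\qquad 0\le l<M.
\]
Here $|c(\tau,\tau')|\le C$, each $\nu_i$ is $\nu$ or $\nu'$, and
\[
\Phi_j(y;x)=\int\hat F(u)\,\pi_j(u)\prod_{i=1}^lk_j(u,x_i)\,e^{\ii uy}\,du.
\]
The factor $\pi_j$ is a monomial in $u$ with $|\pi_j(u)|\le C(1+H|u|)^{2(M-l)}$. The functions $\Phi_j$ do not depend on $\tau,\tau'$.

If $l=0$, then $\Phi_j$ is a multiple of a derivative of $F$. It is bounded by $CH^\kappa$ and vanishes outside $\{H/2\le|y|\le2H\}$. If $l\ge1$, then $|\Phi_j|\le C\omega H^\kappa\prod_i(1+x_i^2)$. By \eqref{b}, in both cases
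\[
\E\,|\Phi_j(Y_j;x)|^2\preceq H^{2\kappa}b\prod_i(1+x_i^2)^2.
\]
Moreover, $\Phi_j$ is Lipschitz in $y$ with constant $CH^{\kappa-1}\prod_i(1+x_i^2)$. Comparing with the $\tilde Y_j$, we see that the covariances for different $j$ are negligible multiples of $\prod_i(1+x_i^2)^2$.

Now centre each term, move the absolute value inside the $x$-integral and bound each $\nu_i$ by $Re^{-|x_i|/R}$. The result does not depend on $\tau,\tau'$, so
\[
\E\,\Gamma(\tau_0)\preceq\eps^{-1}H^\kappa\sqrt{b/n_H}.
\]
With \eqref{balance}, \eqref{md} and homogeneity in $F$, this gives
\begin{equation}\label{onescale}
\E\Bigl|\hat T_H[F]-\int(T_HF)\nu\Bigr|\preceq n^{-1/2}\|F\|_{(m_0)}.
\end{equation}

\textbf{5.} We turn to the iteration. Let $\|f\|_{(m+2)}\le1$, $f_H=f\,\Upsilon(\cdot/H)$ and $F=f_H+\beta xf_H'$. Then $\|F\|_{(m+1)}\le C$. For $l\le m$ we have $x^l\partial_x^lF(xy)=F_l(xy)$, where $F_l(z)=z^lF^{(l)}(z)$ and $|F_l'(z)|\le C|z|^{\kappa-1}$. By \eqref{inv},
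\[
\|T_HF-f_H\|_{(m)}\le\frac C\eps\max_{j\in\J_H}\int|g_j-P_j|\,(|g_j|+P_j)^{\kappa-1}dt.
\]
On the first gap of $I_j$, Lemma~\ref{spline}(i) gives $B_j=P_j(1+O(n^{-\eta}))$. The rest of $I_j$ has length at most $\beta n^{-\eta}\eps$. Hence the integral over $I_j$ is at most $C\eps(n^{-\eta}+\eps^a)$. The integral over the complement is at most $\|r_j\|_1\|r_j\|_\infty^{\kappa-1}\le C\eps^{1+a/2}$. Summing over the $O(\log n)$ scales, we get for each fixed $m$
\begin{equation}\label{contr}
\|f^{[i+1]}\|_{(m)}\le n^{-\eta a/4}\|f^{[i]}\|_{(m+2)}.
\end{equation}

By construction,
\[
f=\sum_{i<i_0}\sum_HT_HF_H^{[i]}+\sum_{i<i_0}\Bigl(f^{[i]}-\sum_Hf_H^{[i]}\Bigr)+f^{[i_0]}.
\]
The first sum is handled by \eqref{onescale}. Each bracket is supported where $|x|\le Cn^{-1/(2\kappa+2)}$ or $|x|\ge c\log^2n$, so its integral against $\nu$ is $O(n^{-1/2}\|f^{[i]}\|_{(0)})$. Finally, \eqref{contr} gives $\|f^{[i_0]}\|_{(m_0)}\le n^{-1/2}\|f\|_{(m_0+2i_0)}$, and $\int|x|^\kappa\nu(x)dx\le C$. This proves \eqref{func}.

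\medskip
\textbf{6.} Taylor's formula for $\nu$ at zero and the moment conditions on $\chi$ give
\[
\Bigl|\int(x^k-f_k(x))\nu(x)\,dx\Bigr|\le Ch^{s+1+k}.
\]
Also $\|f_k\|_{(m)}\le C(h^{k-\kappa}+\log^4n)$ and $n^{-1/2}=h^{s+1+\kappa}$. By \eqref{func}, $\hat\nu[f_k]$ estimates $\int x^k\nu$ with mean error $\preceq n^{-e_k}$.

It remains to note that
\[
\E Z_0=\Bigl(\gamma+\int x\nu\Bigr)\int\K,\qquad \operatorname{Var}Z_0=\Bigl(\sigma^2+\int x^2\nu\Bigr)\int\K^2,
\]
and $\int\K\ne0$. The $Z_{t_j}$, $j\in\J$, have bounded fourth moments and are independent up to errors which are negligible in $L^2$. Therefore $\bar Z$ and $\bar V$ have mean errors $\preceq n^{-1/2}$. Choosing $\eta$ with $C_*\eta\le\delta$ completes the proof. \qed

\subsection{Proof of Theorems~\ref{thm2} and \ref{thm3}}
Let $h=n^{-1/D-\delta'}$ with a fixed $\delta'\in(0,\delta/(s+3))$, and let $\eta$ be so small that $n^{2\eta}h\to0$. We connect two triplets by a path. We then write the derivative of the joint law along this path as an expectation against a random weight with small second moment. The weight is built from both the Gaussian part and the jumps.

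\medskip
\textbf{1.} Extra observations can only help. We add the sampling times $-\beta,\dots,-1,0$, cut each gap longer than $1$ into equal parts of length in $(1/2,1]$, and renumber the points. With probability tending to one, the new design has the following properties: it has at most $Cn$ points, each unit interval contains at most $\log^2n$ of them, and all gaps are at least $n^{-2}$. We consider only such designs. In what follows $\E$ is conditional on the design, and \emph{average} means expectation over the design, restricted to this event.

By Lemma~\ref{riesz}, the data are equivalent to the vector
\[
Y=\int v(t)\,dL_t,\qquad v_j=C_0\,g_j/\sqrt{w_j},
\]
and $\Sigma=\int vv^\top dt$ has eigenvalues between two positive constants. We choose the constant $C_0$ so that $R^2\Sigma/16\ge\mathrm{Id}$.

\medskip
\textbf{2.} Take $\nu_0\in C_c^\infty(\R)$ equal to a positive constant on $[-1,1]$, such that $2\nu_0$ satisfies the constraints of $\T_s$. Take a smooth $\phi$ supported in $[1,2]$ with $\|\phi^{(s)}\|_\infty\le R/2$ and
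\[
\int x^l\phi(x)\,dx=c_0>0\quad(l=0,1,2),\qquad\int x^l\phi(x)\,dx=0\quad(3\le l\le M).
\]
Put $\mu(x)=h^s\phi(x/h)$ and, for $0\le\theta\le1$,
\[
\nu_\theta=\nu_0+\theta\mu,\qquad\gamma_\theta=-\theta\int x\mu,\qquad\sigma_\theta^2=R^2/4-\theta\int x^2\mu.
\]
These triplets lie in $\T_s$, and $\nu_\theta\ge c$ on $[-1,1]$. Between the endpoints, $\vartheta_k$ changes by $c_0h^{s+1+k}$. Trading small jumps against volatility is the device of \cite{BR,BOP}. For moment matching combined with Hermite expansions, see \cite{CL}.

Under each $\theta$ we may write the Gaussian part of $Y$ as a standard normal vector $\zeta$ plus an independent Gaussian vector. Let
\[
\cE(d)=e^{d\cdot\zeta-|d|^2/2}=\sum_{l\ge0}\cE_l(d),
\]
where $\cE_l$ is homogeneous of degree $l$ in $d$. Terms of different degrees are orthogonal, and $\E\,\cE_l(d)\cE_l(d')=(d\cdot d')^l/l!$.

Let $F$ be smooth and compactly supported, with $|F|\le1$. Then $\E F(Y+d)=\E[F(Y)\cE(d)]$. Differentiating the characteristic function of $Y$ gives
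\begin{equation}\label{der}
\partial_\theta\E F(Y)=\iint\E\bigl[F(Y)\,(\cE-1-\cE_1-\cE_2)(xv(t))\bigr]\mu(x)\,dx\,dt.
\end{equation}
We say that a part of \eqref{der} has \emph{cost} at most $V$ if it equals $\E[F(Y)\Xi]$, where $\Xi$ does not depend on $F$ and $\E\,\Xi^2\le V$. All our bounds are uniform in $\theta$. We will show that the average cost of \eqref{der} is
\begin{equation}\label{goal}
\preceq nh^D+n^{-1}.
\end{equation}
We use two consequences of \eqref{D} and $\rho\ge1$:
\begin{equation}\label{Dineq}
D\le2s+6+2\rho(\beta+1),\qquad D\le2s+3+2\rho(\beta+2).
\end{equation}

\textbf{3.} Put $\Lambda=n^{-\eta}/h$, $A_j=\{|g_j|>\Lambda\sqrt{w_j}\}$ and $A=\bigcup_jA_j$. Since $\int(v(t)\cdot v(t'))^2dt'\le C|v(t)|^2$, every measurable set $A'$ satisfies
\begin{equation}\label{schur}
\iint_{A'\times A'}|v(t)\cdot v(t')|^l\,dt\,dt'\le C\sup_{A'}|v|^{2l-4}\int_{A'}|v|^2,\qquad l\ge2.
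\end{equation}
Outside $A$, Lemma~\ref{filter} gives $|v|\le C\Lambda\log n\le n^{-\eta/2}/h$. In the part of \eqref{der} with $t\notin A$, the degrees $l\le M$ vanish. Since $\int|v|^2=\operatorname{tr}\Sigma\le Cn$, this part has cost at most
\begin{equation}\label{hidden}
Cn\sum_{l>M}\frac{(2h)^{2l}}{l!}\Bigl(\frac{n^{-\eta/2}}h\Bigr)^{2l-4}\le Cn^{1-\eta(M-1)}\le C/n.
\end{equation}

Call $j$ \emph{active} if $w_j\le C_1\Lambda^{-2}$, where $C_1$ is a constant bounding all $g_j^2$. For inactive $j$ the set $A_j$ is empty. An active $I_j$ consists of $\beta+1$ consecutive original gaps, and when averaging we label it by its original index. The number $n_*$ of active indices has average $\preceq nh^{2\rho(\beta+1)}$. We have
\begin{equation}\label{Aj}
|A_j|\le C\Lambda^{-2}\preceq h^2.
\end{equation}
Indeed, $A_j\setminus I_j$ is empty unless $Cw_j^a>\Lambda\sqrt{w_j}$. This requires $a<1/2$ and $w_j\le C\Lambda^{-2/(1-2a)}$. In that case Lemma~\ref{filter} gives $|A_j\setminus I_j|\le C(\sqrt{w_j}/\Lambda)^p\le C\Lambda^{-2/(1-2a)}$.

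Next, $|\int_Av|^2\le C|A|$. Separating active and inactive coordinates gives $\int_A|v|^2\le Cn_*+C|A|\Lambda^2\log^2n\preceq n_*$. By \eqref{schur}, the terms $\cE_1$ and $\cE_2$ with $t\in A$ have cost at most
\[
Ch^{2s+4}|A|+Ch^{2s+6}\int_A|v|^2\preceq h^{2s+6}n_*.
\]
By \eqref{Dineq}, its average is $\preceq nh^D$.

\medskip
\textbf{4.} Cut $A$ into disjoint pieces $U$. Each piece lies in $A_j\cap\{y<|g_j|\le2y\}$ for an active $j$ and a power of two $y$, and lies either inside $I_j$ or outside $I_j$. For a nonempty piece,
\begin{equation}\label{level}
\Lambda\sqrt{w_j}/2\le y\le C,\qquad\text{and so}\qquad \frac{w_j}{hy}\le Cn^{2\eta}h\to0.
\end{equation}
There are $O(\log n)$ pieces for each $j$. What remains of \eqref{der} is the sum over $U$ of
\begin{equation}\label{piece}
\int_U\int\E\bigl[F(Y+xv(t))-F(Y)\bigr]\mu(x)\,dx\,dt.
\end{equation}

Let $\tilde\Pi$ be the compensated jump measure of $L$. For a function $\varphi(t,x)$ which may depend on $\zeta$, the Mecke formula gives
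\begin{equation}\label{mecke}
\iint\E\bigl[\varphi(t,x)\bigl(F(Y+xv(t))-F(Y)\bigr)\bigr]\nu_\theta(x)\,dx\,dt=\E\Bigl[F(Y)\int\varphi\,d\tilde\Pi\Bigr].
\end{equation}
The cost of this expression is $\iint\E\varphi^2\,\nu_\theta\,dx\,dt$. The choice $\varphi=1_U\mu/\nu_\theta$ gives \eqref{piece} the \emph{direct cost}
\begin{equation}\label{direct}
Ch^{2s+1}|U|.
\end{equation}

A second representation attributes the small jump to a larger one. Let $v^{(j)}$ be $v$ with its $j$th coordinate deleted. A \emph{mask} for $U$ consists of a number $0<X\le\log^{-2}n$ and a set $J$ of positive measure within bounded distance of $t_j$, such that
\begin{equation}\label{mask}
|g_j|\asymp hy/X\ \text{ on }J,\qquad X|v^{(j)}|\le1\ \text{ on }J,\qquad h|v^{(j)}|\le1\ \text{ on }U.
\end{equation}
We claim that a mask gives \eqref{piece} the cost
\begin{equation}\label{masked}
Ch^{2s+2}\frac{|U|^2}{X|J|}.
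\end{equation}

For $t\in U$, $t'\in J$ and $x\in[h,2h]$, put
\[
z=g_j(t')/g_j(t),\qquad x'=x/z,\qquad d=xv(t)-x'v(t').
\]
Then $|z|\asymp h/X$ and $|x'|\asymp X$. The $j$th coordinate of $d$ is zero, so $|d|\le C$ and $\E\,\cE(d)^2\le C$. We have
\begin{multline*}
\E\bigl[F(Y+xv(t))-F(Y)\bigr]\\=\E\bigl[\cE(d)\bigl(F(Y+x'v(t'))-F(Y)\bigr)\bigr]+\E\bigl[F(Y)(\cE(d)-1)\bigr].
\end{multline*}
Integrate this against $\mu(x)\,dx\,dt\,dt'/|J|$. The first term becomes \eqref{mecke} with
\[
\varphi(t',x')=\frac{1_J(t')}{|J|\,\nu_\theta(x')}\int_U|z|\,\mu(zx')\,\cE(d)\,dt.
\]
This function is supported in $J\times\{|x'|\le CX\}$, and Minkowski's inequality gives $(\E\varphi^2)^{1/2}\le Ch^{s+1}|U|/(X|J|)$. The second term has cost $Ch^{2s+2}|U|^2$, and $X|J|\le C$. This proves \eqref{masked}.

Consider two pieces whose points $t_j$ are more than $\log^2n$ apart. Their integrals against $\tilde\Pi$ have disjoint time supports. These integrals are therefore orthogonal to each other, and they are orthogonal to all functions of $\zeta$. The remaining covariances are integrals of $e^{d\cdot d'}-1$. They are negligible because $|v_i(t)|\le Cn\,e^{-c|t-t_i|}$. Each piece has at most a power of $\log n$ closer neighbours. Hence the cost of the sum is $\preceq$ the sum of the costs, up to a negligible term.

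\medskip
\textbf{5.} Suppose that $\beta\le1$ and the case is not rough. By \eqref{Aj} and \eqref{direct}, the direct costs add up to $\preceq h^{2s+3}n_*$. The average is $\preceq nh^D$, which proves \eqref{goal}.

In the other cases we need masks. Let $\xi_j^*\le1$ be the smallest gap which lies within a fixed large distance of $t_j$ and is not contained in $I_j$. Every $I_i$ with $i\ne j$ contains a gap outside $I_j$. Lemma~\ref{filter} therefore gives
\begin{equation}\label{others}
|v^{(j)}(t)|\le C\log n\,/\sqrt{\xi_j^*}\qquad\text{for }|t-t_j|\le C.
\end{equation}
Let $\P'$ denote probability over the design given the gaps in $I_j$. The expected number of renewals in a bounded interval is bounded, so Wald's identity gives
\begin{equation}\label{iso}
\P'\{\xi_j^*\le x\}\le Cx^\rho.
\end{equation}
If $\xi_j^*<h^2\log^6n$, we use the direct cost. By \eqref{Dineq}, such pieces have average total cost
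\begin{equation}\label{rare}
\preceq nh^{2\rho(\beta+1)}\cdot h^{2\rho}\cdot h^{2s+3}\le nh^D.
\end{equation}
For all other pieces, the last condition in \eqref{mask} follows from \eqref{others}.

\medskip
\textbf{6.} Let $\beta\ge2$. Take $X=\sqrt{\xi_j^*}/\log^2n$. Then the second condition in \eqref{mask} holds on $I_j$, and $y':=hy/X\le C/\log n$. Let $t_j+\ell$ be the first point where $N_j=y'$, and put $J=[t_j+\ell/2,t_j+\ell]$. Lemma~\ref{spline}(i) and (ii) give
\[
\ell\ge\xi_{j+1}(y')^{1/\beta},\qquad 2^{-\beta}y'\le N_j\le y'\ \text{ on }J.
\]
By \eqref{level}, $\|r_j\|_\infty\le Cw_j=o(hy)$. So $(X,J)$ is a mask. For the same reason $N_j\asymp y$ on $U$, and hence $|U|\le Cw_jy^{1/\beta}$. The cost \eqref{masked} is at most
\[
Ch^{2s+2-1/\beta}\,\frac{w_j^2}{\xi_{j+1}}\,\frac1X.
\]
By \eqref{iso}, the $\P'$-expectation of $1/X$ is $\preceq1$. With $\bar w=C_1\Lambda^{-2}$, the average of $w_j^2\xi_{j+1}^{-1}1_{\{w_j\le\bar w\}}$ is at most
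\[
C\bar w^{2+\rho\beta}\int_{n^{-2}}^{\bar w}x^{\rho-2}dx\preceq h^{2+2\rho(\beta+1)}.
\]
The average total cost is thus $\preceq nh^{2s+4+2\rho(\beta+1)-1/\beta}=nh^D$.

\medskip
\textbf{7.} Consider the rough case, where $\beta=1$ and $a<1/2$. Write $w=w_j$. For a power of two $X$ with $hyw^{-a}\le X\le1$, define
\[
\ell=\Bigl(\frac{Xw}{hy}\Bigr)^p,\qquad J^\pm=t_j\pm\bigl(1/\alpha-[2\ell,3\ell]\bigr).
\]
Then $\ell\ge w$, and $\ell\to0$ by \eqref{level}. For $t\in J^\pm$ and $t'\in I_j$, the point $t'-t$ lies in $(-1/\alpha,1/\alpha)$ at distance between $\ell$ and $4\ell$ from an endpoint. There the first term in \eqref{ralpha} dominates. Hence $|g_j|\asymp w\ell^{a-1}=hy/X$ on $J^\pm$.

Call $t$ \emph{crowded} if it lies in some $I_i$ with $w_i<X^2\log^2n$. At an uncrowded $t\in J^\pm$, the bound $\|r_i\|_\infty\le Cw_i^a$ gives
\[
|v^{(j)}(t)|\le\frac{C}{X\log n}+C(\xi_j^*)^{a-1/2}\log n.
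\]
Call $X$ \emph{admissible} if $X\log^2n\le(\xi_j^*)^{1/2-a}$ and at least half of $J^+$ or of $J^-$ is uncrowded. An admissible $X$ provides a mask with $|J|\ge\ell/2$. We claim that
\begin{equation}\label{adm}
\P'\{X\text{ is not admissible}\}\preceq X^q,\qquad q=\min\Bigl\{\frac{2\rho}{1-2a},\ 8\rho+4\Bigr\}.
\end{equation}

To see this, we may assume $X\le\log^{-2}n$. By \eqref{iso}, the first condition fails with probability $\preceq X^{2\rho/(1-2a)}$. The gap density is bounded, so the renewal density is bounded on compact sets. A fixed $t\in J^\pm$ is crowded only if there is a renewal within $X^2\log^2n$ of it, followed, in the direction away from $t_j$, by two gaps shorter than $X^2\log^2n$. This has probability $\preceq X^{4\rho+2}$. By Markov's inequality, the same bound holds for the probability that more than half of $J^+$ is crowded, and likewise for $J^-$. These two events depend on gaps on opposite sides of $I_j$, so they are independent under $\P'$. This proves \eqref{adm}.

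If some $X$ is admissible, we use the largest one. Since $q\ge1+p$, \eqref{adm} applied to $2X$ shows that the $\P'$-expectation of $X^{-1-p}$ is $\preceq1$. The cost \eqref{masked} is at most
\[
Ch^{2s+2+p}X^{-1-p}\,|U|^2(y/w)^p.
\]
For $U$ inside $I_j$ we have $|U|^2(y/w)^p\le Cw^{2-p}\preceq h^{4-2p}$. For $U$ outside $I_j$, Lemma~\ref{filter} and \eqref{Aj} give $|U|^2(y/w)^p\le C|U|\preceq h^2\le h^{4-2p}$. The average total cost of the masked pieces is therefore $\preceq nh^{2s+6+4\rho-p}\le nh^D$.

If no $X$ is admissible, we use the direct cost. By \eqref{adm}, this happens with $\P'$-probability $\preceq\min\{1,(hyw^{-a})^q\}$. For $U$ outside $I_j$ we have $y\le Cw^a$. The probability is then $\preceq h^q\le h^{2\rho}$, and \eqref{rare} applies. For $U$ inside $I_j$ we sum over the dyadic sizes of $w$. The average total cost is
\begin{multline*}
\preceq nh^{2s+1}\max_{w\le C\Lambda^{-2}}w^{2\rho+1}\min\{1,(hw^{-a})^q\}\\
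\preceq nh^{2s+1}\bigl(h^{(2\rho+1)/a}+h^{4\rho+2+q(1-2a)}\bigr),
\end{multline*}
because the function being maximised increases up to $w=h^{1/a}$ and is a pure power afterwards.

The first term is $nh^{2s+2+2\kappa_1}\le nh^D$. If $q=2\rho/(1-2a)$, the second term is $nh^{2s+3+6\rho}\le nh^D$ by \eqref{Dineq}. If $q=8\rho+4$, then $a>3/8$, and
\[
4\rho+2+q(1-2a)=(2\rho+1)(6-8a)\ge(2\rho+1)/a,
\]
since $(2a-1)(4a-1)\le0$. The second term is then at most the first. This proves \eqref{goal} in all cases.

\medskip
\textbf{8.} Choose $\eta$ so small that the bound \eqref{goal}, which is $Cn^{C_*\eta}(n^{-D\delta'}+n^{-1})$, tends to zero. By the Cauchy--Schwarz inequality, $|\partial_\theta\E F(Y)|$ is at most the square root of the cost. Integrate over $\theta$, take the supremum over $F$ and average over the design. It follows that the total variation distance between the laws of the design and the data at $\theta=0$ and $\theta=1$ tends to zero. Le Cam's two-point argument now gives \eqref{lower} with $(s+1+k)/D$ in place of $e_k$.

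Since $D\ge2s+5$, this exponent can exceed $1/2$ only for $k=2$. In that case we change $\sigma^2$ alone, from $R^2/4$ to $R^2/4+2n^{-1/2-\delta}$. The Gaussian parts of the two samples have proportional covariance matrices and Kullback--Leibler divergence $O(n^{-2\delta})$. Adding the independent remainder cannot increase the divergence. Theorem~\ref{thm2} follows.

For Theorem~\ref{thm3}, translate the design so that $t_1=1$, and take $h=n^{-\delta'}$ and $\eta<\delta'/2$. All $w_j$ are bounded below and $\Lambda\to\infty$, so $A$ is empty. The whole cost is then bounded by \eqref{hidden}, and we conclude in the same way. \qed

\section*{Appendix. Some auxiliary results}
The first lemma collects classical facts.

\begin{lem}\label{spline}
With constants depending only on $\beta$, the following hold.
\begin{enumerate}
\item[(i)] $N_j$ is supported on $I_j$, $0\le N_j\le1$ and $\int N_j=w_j/(\beta+1)$. On $(t_j,t_{j+1})$,
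\[
N_j(t)=(t-t_j)^\beta\Big/\prod_{i=1}^\beta(t_{j+i}-t_j).
\]
\item[(ii)] For $\beta\ge1$, $N_j^{1/\beta}$ is concave on $I_j$, and $|\{0<N_j\le y\}|\le Cw_jy^{1/\beta}$.
\item[(iii)] For all real $c_i$, we have $c_j^2w_j\le C\int_{I_j}(\sum_ic_iN_i)^2$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i) and for de Boor's stability estimate (iii), see \cite[Chapter 5]{DL}. By \cite{CS}, $N_j(t)$ is proportional to the volume of the section at height $t$ of a simplex in $\R^{\beta+1}$. Brunn's concavity theorem gives the first claim in (ii). The second follows from concavity and $\max N_j\ge1/(\beta+1)$.
\end{proof}

\begin{lem}\label{filter}
Let $w=w_j\le\beta+1$. Then
\[
\|g_j\|_\infty\le C,\qquad \|g_j\|_1+\|g_j\|_2^2+\|r_j\|_1\le Cw,\qquad\|r_j\|_\infty\le Cw^a,
\]
\[
|\{|r_j|>y\}|\le C(w/y)^p,\qquad\int|r_j|^p\le Cw^p\log(2+1/w).
\]
Outside a fixed bounded neighbourhood of $t_j$, we have $|g_j(t)|\le Cwe^{-c|t-t_j|}$. For regular kernels, $\|r_j\|_\infty\le Cw$.
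\end{lem}
\begin{proof}
We have $0\le B_j\le C1_{I_j}$. For regular kernels this gives $|r_j(t)|\le Cwe^{-c|t-t_j|}$. For $\K_\alpha$, the function $r$ has compact support and $|r(t)|\le C\bigl||t|-1/\alpha\bigr|^{a-1}$. Put $d(t)=\bigl||t-t_j|-1/\alpha\bigr|$. Treating $d(t)\ge2w$ and $d(t)<2w$ separately, we obtain
\[
|r_j(t)|\le Cw\,(w+d(t))^{a-1}1_{\{|t-t_j|\le C\}}.
\]
All the claims follow from these two pointwise bounds, since $(1-a)p=1$.
\end{proof}

\begin{lem}\label{riesz}
Suppose that a finite design begins with the points $-\beta,\dots,0$ and has all gaps at most $1$. Supplement the functions $g_j$ by the $\beta+1$ functions $\K(i-\cdot)$, $-\beta\le i\le0$, each with the weight $w=1$. The resulting family is a basis of the span of the $\K(t_i-\cdot)$, and
\[
\Bigl\|\sum_jc_jg_j\Bigr\|_2^2\asymp\sum_jc_j^2w_j
\]
with constants independent of the design. The supplementary functions are bounded by $Ce^{-c|t|}$.
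\end{lem}
\begin{proof}
The Fourier transform of $\delta_0+r$ is continuous, has no zeros and tends to $1$ at infinity. Hence $B\mapsto B+\int B(t')r(t'-\cdot)\,dt'$ is an isomorphism of $L^2(\R)$. It suffices to prove the equivalence for the functions $B_j$ and $G(i-\cdot)$.

The upper bound holds because at most $\beta+1$ of the $B_j$ are nonzero at almost every point. For the lower bound, note that on $(-\infty,-\beta)$ the $B_j$ vanish, while the fixed functions $G(i-\cdot)$ are linearly independent. Their coefficients are therefore bounded by a constant times the norm of the sum. After subtracting these terms, we apply Lemma~\ref{spline}(iii) to
\[
e^{-t}\sum_jc_jB_j(t)=\sum_jc_je^{-t_j}N_j(t),
\]
use $e^{t-t_j}\asymp1$ on $I_j$, and sum over $j$.

The family is thus linearly independent. It has as many members as there are design points, so it is a basis. The last claim follows from $\K=G+G*r$.
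\end{proof}

\begin{thebibliography}{99}
\bibitem{B} D. Belomestny. Statistical inference for time-changed L\'evy processes via composite characteristic function estimation. \emph{Ann. Statist.} 39 (2011), 2205--2242.
\bibitem{BOP} D. Belomestny, T. Orlova and V. Panov. Statistical inference for moving-average L\'evy-driven processes: Fourier-based approach. arXiv:1702.02794.
\bibitem{BPW} D. Belomestny, V. Panov and J. Woerner. Low-frequency estimation of continuous-time moving average L\'evy processes. arXiv:1607.00896.
\bibitem{BR} D. Belomestny and M. Rei{\ss}. Spectral calibration of exponential L\'evy models. \emph{Finance Stoch.} 10 (2006), 449--474.
\bibitem{BT} D. Belomestny and M. Trabs. Low-rank diffusion matrix estimation for high-dimensional time-changed L\'evy processes. arXiv:1510.04638.
\bibitem{BFS} F. Bosserhoff, G. Francisci and R. Stelzer. Estimation of L\'evy-driven CARMA models under renewal sampling. arXiv:2603.06062.
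\bibitem{BC} D.-P. Brandes and I. V. Curato. On the sample autocovariance of a L\'evy driven moving average process when sampled at a renewal sequence. arXiv:1804.02254.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39 (2011), 1012--1041.
\bibitem{CS} H. B. Curry and I. J. Schoenberg. On P\'olya frequency functions IV: the fundamental spline functions and their limits. \emph{J. Analyse Math.} 17 (1966), 71--107.
\bibitem{DL} R. DeVore and G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
\bibitem{GRS} J. Gl\"uck, S. Roth and E. Spodarev. A solution to a linear integral equation with an application to statistics of infinitely divisible moving averages. arXiv:1807.02003.
\bibitem{Kap} J. Kappus. Nonparametric estimation for irregularly sampled L\'evy processes. arXiv:1511.05780.
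\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{OP} M. Ould Haye and A. Philippe. Irregularly observed long-memory L\'evy-driven moving average processes. arXiv:2608.00873.
\bibitem{RR} B. Rajput and J. Rosi\'nski. Spectral representations of infinitely divisible processes. \emph{Probab. Theory Related Fields} 82 (1989), 451--487.
\bibitem{U} M. Unser, P. Tafti, A. Amini and H. Kirshner. A unified formulation of Gaussian versus sparse stochastic processes, Part II: discrete-domain theory. \emph{IEEE Trans. Inform. Theory} 60 (2014), 3036--3051.
\bibitem{Y} Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.} 13 (1985), 768--774.
\end{thebibliography}
\end{document}
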